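\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\MeMo}{\textsc{MeMo}\xspace}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Bctx}{\mathcal{B}_{\mathrm{ctx}}}
\newcommand{\Bout}{\mathcal{B}_{\mathrm{out}}}
\newcommand{\escore}{\varepsilon_{\mathrm{score}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Recovery in Single-Layer MeMo\\ as Norm Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

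\begin{document}
\maketitle

\begin{abstract}
\MeMo \citep{zanzotto2025} predicts the next token by querying a correlation matrix memory built from Gaussian codes.
\citet{straziota2026} proved that, with high probability, its single-layer form agrees with a positional Hamming-kernel classifier whenever the margin of that classifier exceeds twice the sum of a context term and an output term.
We give a simpler proof of this theorem.
Both terms bound the distortion of one inner product per class under a random linear map.
The theorem therefore follows from a single norm estimate, a single union bound, and the polarization identity.
The proof is self-contained, including the norm estimate.
It also yields explicit constants and a smaller output term, and it replaces the size of a class by the norm of its prototype.
\end{abstract}

\section{Introduction}

A language model with an explicit memory can be inspected and edited one association at a time.
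When the associations are superposed in a compressed representation, one also needs a guarantee that the compression does not change the answers.

A correlation matrix memory (CMM) is a basic representation of this kind: it adds up the outer products of keys and values \citep{anderson1972,kohonen1972}.
In \MeMo \citep{zanzotto2025}, the keys are random codes of contexts and the values are random codes of next tokens.
\citet{straziota2026} identified the rule that a single layer approximates, namely a vote weighted by the \emph{positional Hamming kernel}.
The main result of that paper (Theorem~6, ``Exact recovery of the ideal prediction'') bounds the score error and deduces that \MeMo returns the winner of the vote when the margin is large enough.

The original proof analyzes encoding and decoding by different methods, with five tail estimates in all.
For encoding, it controls every pair of tokens, using a chi-square bound for equal tokens, Bernstein's inequality for distinct tokens, and Bernstein's inequality again for the projection.
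For decoding, it separates a norm error from cross-talk, and uses a chi-square bound for the former and a conditional Gaussian bound for the latter.
This raises two questions.
Do the two stages need different arguments?
Is it necessary to look at pairs of tokens?

We answer both in the negative.
Encoding replaces the inner product of the query and a class prototype by the inner product of their images under a random linear map.
Decoding does the same to the inner product of a one-hot label and the score vector.
An inner product is determined by two norms, and the model has three Gaussian matrices, so it is enough to control \emph{six norms per class}.
One lemma covers all of them, and we prove it from Markov's inequality and a Gaussian integral.
The resulting Theorem~\ref{thm:main} is the recovery theorem with its original hypotheses and conclusion.

\paragraph{Related work.}
The model formulation, the class prototypes, the two-stage error decomposition, and the margin step are taken from \citet{straziota2026}, whose proof is the only earlier one we know.
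Our tools are classical in the theory of random projections \citep{johnson1984}.
Lemma~\ref{lem:norm} is a Chernoff computation in the style of \citet{dasgupta2003}, with the constants of \citet{laurent2000}.
Concentration for a repeated Gaussian block was studied by \citet{park2011}, and \citet{ahle2019} use the stability of norm preservation under block repetition and composition.
Passing from norms to inner products, and then to margins, is the method of \citet{arriaga2006}; see \citet{shi2012} for multiclass margins and \citet{he2026} for prototype classifiers.

For distributed symbolic codes, \citet{thomas2021} work with pairwise incoherence, while \citet{clarkson2023} treat a codebook as one sketching matrix that acts on a whole superposition.
We adopt the second viewpoint.
\citet{koren2026} use consecutive Johnson--Lindenstrauss maps to study an outer-product recall circuit in Mamba.
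Our contribution is the reduction of both stages of \MeMo to the same standard estimate, in a form precise enough to give the full recovery theorem.

\section{Preliminaries}

\paragraph{Notation and data model.}
The vocabulary is $\gV=\{1,\ldots,n\}$, and $e_1,\ldots,e_n$ is the standard basis of $\R^n$.
The dataset $\gD$ is a fixed list of pairs $(s_j,y_j)\in\gV^h\times\gV$, $j=1,\ldots,M$, possibly with repetitions.
Label $c$ occurs $M_c$ times, and $M_{\max}=\max_c M_c$.
We regard vectors as one-column matrices, and write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the entrywise (Frobenius) inner product and norm.
We set $\bar b=b/\norm{b}$ if $b\neq0$, and $\bar b=0$ otherwise.

\paragraph{Gaussian codebooks and random projections.}
A \emph{Gaussian sketch with $m$ rows} is a matrix with $m$ rows whose entries are independent $\mathcal N(0,1/m)$ variables.
The \emph{untied model} uses three independent Gaussian sketches: the input codebook $U=[u_1,\ldots,u_n]\in\R^{d\times n}$, the output codebook $Z=[z_1,\ldots,z_n]\in\R^{d\times n}$, and a matrix $A\in\R^{d_h\times d}$.
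The projection of \MeMo is $W=A/\sqrt h$.
The dimensions $d$ and $d_h$ are arbitrary positive integers.

\paragraph{The positional Hamming kernel.}
We represent a context $s\in\gV^h$ by the matrix $\Psi(s)=h^{-1/2}[e_{s_1},\ldots,e_{s_h}]\in\R^{n\times h}$.
It has norm one, and the kernel is
\[
K_H(s,q)=\frac1h\sum_{r=1}^h\ind\{s_r=q_r\}=\ip{\Psi(s)}{\Psi(q)}.
\]

\section{Problem Formulation}

The \emph{prototype} of class $c$ is $\mu_c=\sum_{j:y_j=c}\Psi(s_j)$.
By the triangle inequality, $\norm{\mu_c}\leq M_c$.
The ideal score of $c$ on a query $q\in\gV^h$ is
\[
S_c(q)=\sum_{j:y_j=c}K_H(q,s_j)=\ip{\Psi(q)}{\mu_c}.
\]
When this score has a unique maximizer $c^*=c^*(q)$, the \emph{margin} is $\Delta(q)=S_{c^*}(q)-\max_{c\neq c^*}S_c(q)$.
The recovery problem asks for conditions under which \MeMo outputs $c^*$.

\section{Single-Layer MeMo}

\paragraph{Sequence encoding.}
The key $\phi(s)\in\R^{hd_h}$ is obtained by stacking $Wu_{s_1},\ldots,Wu_{s_h}$.
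These vectors are the columns of $AU\Psi(s)$, so $\ip{\phi(q)}{\phi(s)}=\ip{AU\Psi(q)}{AU\Psi(s)}$.

\paragraph{Memorization, retrieval, and decoding.}
The memory is $C=\sum_j\phi(s_j)z_{y_j}^\top$.
Class $c$ receives the score $\widetilde S_c(q)=\ip{z_c}{C^\top\phi(q)}$, and the prediction $\widehat c(q)$ is any class of maximal score.
Let $G(q)\in\R^n$ be the vector of scores before decoding, with entries $G_c(q)=\sum_{j:y_j=c}\ip{\phi(q)}{\phi(s_j)}$.
It does not involve $Z$, and $C^\top\phi(q)=ZG(q)$.

\section{Analysis}

Fix a query $q$, and abbreviate $\Psi=\Psi(q)$ and $G=G(q)$.
The definitions above give
\begin{align}
S_c(q)&=\ip{\Psi}{\mu_c}, & G_c&=\ip{AU\Psi}{AU\mu_c}, \label{eq:encode}\\
G_c&=\ip{e_c}{G}, & \widetilde S_c(q)&=\ip{Ze_c}{ZG}. \label{eq:decode}
\end{align}
Each line replaces $\ip ab$ by $\ip{Ta}{Tb}$, where $\norm a=1$ and $T$ is a random matrix independent of $(a,b)$.
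We bound the score error $\escore(q)=\max_c|\widetilde S_c(q)-S_c(q)|$ in three steps:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item Section~\ref{sec:norm} shows that a Gaussian sketch nearly preserves a given norm, and that two norms control an inner product.
\item Section~\ref{sec:errors} applies this to \eqref{eq:encode} and \eqref{eq:decode} together.
\item Section~\ref{sec:full} compares constants and concludes with the margin.
\end{enumerate}

\subsection{Norm Preservation}
\label{sec:norm}

We say that a matrix $T$ \emph{$\varepsilon$-preserves} a matrix $X$ if $\bigl|\norm{TX}^2-\norm X^2\bigr|\leq\varepsilon\norm X^2$.
Given a parameter $\tau>0$, we write
\[
\rho_m=2\sqrt{\frac{\tau}{m}}+\frac{2\tau}{m}.
\]

\begin{lemma}
\label{lem:norm}
Let $\Gamma$ be a Gaussian sketch with $m$ rows, and let $X$ be a matrix independent of $\Gamma$.
Then $\Gamma$ $\rho_m$-preserves $X$ with probability at least $1-2e^{-\tau}$.
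\end{lemma}

\begin{proof}
Condition on $X$.
The case $X=0$ is trivial, so we may assume $\norm X=1$.
For a unit vector $v$, the variable $m\norm{\Gamma v}^2$ is a sum of $m$ independent squared standard Gaussians, and hence $\E e^{\theta m\norm{\Gamma v}^2/2}=(1-\theta)^{-m/2}$ for all $\theta<1$.
Summing over the nonzero columns $x_r$ of $X$, we see that $Q=\norm{\Gamma X}^2=\sum_r\norm{x_r}^2\norm{\Gamma\bar x_r}^2$ is a convex combination of such squared norms.
Convexity of the exponential gives $\E e^{\theta mQ/2}\leq(1-\theta)^{-m/2}$.
For $\xi>0$ and $\theta=1-1/\xi$, Markov's inequality then yields
\[
\Prob(\theta Q\geq\theta\xi)\leq\bigl(\xi e^{1-\xi}\bigr)^{m/2}.
\]
This bounds the upper tail of $Q$ if $\xi>1$, and the lower tail if $\xi<1$.

Put $w=2\sqrt{\tau/m}$, so that $\rho_m=w+w^2/2$.
For the upper tail, take $\xi=1+w+w^2/2\leq e^{w}$.
The event $Q<1-w$ is empty unless $w<1$, in which case we take $\xi=1-w\leq e^{-w-w^2/2}$.
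Both choices satisfy $\xi e^{1-\xi}\leq e^{-w^2/2}$, so each tail has probability at most $e^{-mw^2/4}=e^{-\tau}$.
\end{proof}

\begin{lemma}
\label{lem:polar}
If $\norm a=1$ and $T$ $\varepsilon$-preserves both $a+\bar b$ and $a-\bar b$, then $|\ip{Ta}{Tb}-\ip ab|\leq\varepsilon\norm b$.
\end{lemma}

\begin{proof}
The case $b=0$ is trivial, so by scaling we may assume $\norm b=1$.
By polarization,
\[
4\bigl(\ip{Ta}{Tb}-\ip ab\bigr)
=\bigl(\norm{T(a+b)}^2-\norm{a+b}^2\bigr)-\bigl(\norm{T(a-b)}^2-\norm{a-b}^2\bigr).
\]
The right side has absolute value at most $\varepsilon\bigl(\norm{a+b}^2+\norm{a-b}^2\bigr)=4\varepsilon$.
\end{proof}

\subsection{Context-Sketch Error and Output-Code Interference}
\label{sec:errors}

We now bound the two errors on a common event, with no assumption on the dimensions.

\begin{theorem}[Both errors at once]
\label{thm:errors}
Let $\delta\in(0,1)$, $\tau=\ln(12n/\delta)$, and $\eta=\rho_d+(1+\rho_d)\rho_{d_h}$.
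In the untied model, for a fixed dataset and query, with probability at least $1-\delta$ every $c\in\gV$ satisfies
\[
|G_c-S_c(q)|\leq\eta\norm{\mu_c}
\qquad\text{and}\qquad
|\widetilde S_c(q)-G_c|\leq\rho_d\norm G.
\]
\end{theorem}

\begin{proof}
For each class $c$ and each choice of sign, consider the three events
\[
U\ \ \rho_d\text{-preserves}\ \ \Psi\pm\bar\mu_c,\qquad
A\ \ \rho_{d_h}\text{-preserves}\ \ U(\Psi\pm\bar\mu_c),\qquad
Z\ \ \rho_d\text{-preserves}\ \ e_c\pm\bar G.
\]
In each of them, the sketch is independent of the matrix on which it acts.
By Lemma~\ref{lem:norm} and a union bound, all $6n$ events hold with probability at least $1-12ne^{-\tau}=1-\delta$.
In that case, $X=\Psi\pm\bar\mu_c$ satisfies
\[
\bigl|\norm{AUX}^2-\norm X^2\bigr|\leq\rho_{d_h}\norm{UX}^2+\rho_d\norm X^2\leq\eta\norm X^2,
\]
that is, $AU$ $\eta$-preserves $X$.
It remains to apply Lemma~\ref{lem:polar} to \eqref{eq:encode} with $T=AU$, and to \eqref{eq:decode} with $T=Z$.
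\end{proof}

\subsection{Full Prediction Guarantee}
\label{sec:full}

For $\delta\in(0,1)$, set $L=\ln\bigl(2n/\sqrt{\delta/2}\bigr)$, $t=\ln(8n/\delta)$, and $\alpha=2\sqrt{t/d}+2t/d$.
Define
\[
\Bctx=C_0M_{\max}\left(\sqrt{\frac Ld}+\frac Ld+\sqrt{\frac L{d_h}}+\frac L{d_h}\right),
\qquad
\Bout=\norm{G(q)}\left(\alpha+\sqrt{\frac{2t(1+\alpha)}d}\right).
\]
In the notation of \citet{straziota2026}, $L=L_{\delta/2}$ and $\norm{G(q)}^2=\widehat{\mathcal C}_H(q)$, and these two quantities are $\Bctx(\delta/2)$ and $\Bout(q,\delta/2)$.
The next statement is Theorem~6 of that paper, where the universal constants $c_0$ and $C_0$ are left unspecified.

\begin{theorem}[Exact recovery]
\label{thm:main}
Let $c_0=27$ and $C_0=12$.
Consider the untied model with any $d_h\geq1$, and a fixed dataset and query for which $c^*(q)$ is unique.
Let $\delta\in(0,1)$ and $d\geq c_0L$.
Then the event
\[
\escore(q)\leq\Bctx+\Bout
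\]
has probability at least $1-\delta$ over $(U,W,Z)$.
On this event, $\Bctx+\Bout<\Delta(q)/2$ implies $\widehat c(q)=c^*(q)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:errors} and $\norm{\mu_c}\leq M_{\max}$, with probability at least $1-\delta$ we have
\[
\escore(q)\leq\eta M_{\max}+\rho_d\norm G.
\]
Since $\ln8<t\leq\ln(8n^2/\delta)=2L$, the parameter $\tau=t+\ln\frac32$ satisfies $\tau\leq\frac32t\leq3L\leq d/9$.
For the first term, this gives $\rho_d\leq1$ and $\rho_m\leq6\bigl(\sqrt{L/m}+L/m\bigr)$ for every $m$.
Hence $\eta M_{\max}\leq(\rho_d+2\rho_{d_h})M_{\max}\leq\Bctx$.
For the second term, it gives
\[
\rho_d\leq\frac32\alpha=\alpha+\sqrt{\frac td}\left(1+\sqrt{\frac td}\right)\leq\alpha+\sqrt{\frac{t(1+\alpha)}d},
\]
where we used $(1+\sqrt{t/d})^2\leq1+\alpha$.
Hence $\rho_d\norm G\leq\Bout$.

Finally, every $c\neq c^*$ satisfies $\widetilde S_{c^*}(q)-\widetilde S_c(q)\geq\Delta(q)-2\escore(q)$, and this is positive when $\escore(q)\leq\Bctx+\Bout<\Delta(q)/2$.
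\end{proof}

This completes the proof of the recovery theorem.
We close with three by-products.

\paragraph{A deterministic recovery condition.}
The quantity $\Bout$ is random, because it contains $\norm G$.
As in \citet[Corollary~7]{straziota2026}, the triangle inequality removes this dependence.
Let $S(q)\in\R^n$ be the vector of ideal scores.

\begin{corollary}
\label{cor:det}
In the setting of Theorem~\ref{thm:errors}, with probability at least $1-\delta$,
\[
\escore(q)\leq\eta\max_c\norm{\mu_c}+\rho_d\left(\norm{S(q)}+\eta\Bigl(\sum_c\norm{\mu_c}^2\Bigr)^{1/2}\right).
\]
\end{corollary}

\begin{proof}
The first inequality of Theorem~\ref{thm:errors} gives $\norm G\leq\norm{S(q)}+\eta\bigl(\sum_c\norm{\mu_c}^2\bigr)^{1/2}$.
Substitute this into the second inequality, and add the two.
\end{proof}

\begin{remark}[Repeated contexts]
\citet{straziota2026} suggests that the context bound could be refined by taking repetition frequencies into account.
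Theorem~\ref{thm:errors} does this, because
\[
\norm{\mu_c}^2=\sum_{j,k:\,y_j=y_k=c}K_H(s_j,s_k).
\]
Thus $\norm{\mu_c}=M_c$ only if all contexts with label $c$ coincide, while $\norm{\mu_c}=\sqrt{M_c}$ if no two of them agree at any position.
\end{remark}

\begin{remark}[All queries at once]
The recovery theorem concerns a fixed query, but the intermediate context bound of \citet[Theorem~4]{straziota2026} holds for all queries simultaneously.
Our two lemmas give this as well.
In the proof of Theorem~\ref{thm:errors}, take $\tau=\ln(4n^2/\delta)$, omit the events for $Z$, and replace $\Psi\pm\bar\mu_c$ by the $n^2$ nonzero vectors $e_x\pm e_y$ with $x\leq y$.
With probability at least $1-\delta$, all differences $\ip{AUe_x}{AUe_y}-\ip{e_x}{e_y}$ are then at most $\eta$ in absolute value, where $\eta$ is computed with the new $\tau$.
For every $q$ and $c$, the quantity $h\bigl(G_c(q)-S_c(q)\bigr)$ is a sum of $hM_c$ such differences, so $|G_c(q)-S_c(q)|\leq\eta M_c$.
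\end{remark}

\end{document}
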